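# On the width at which approximation by narrow deep neural networks becomes decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether it can be decided that a given piecewise linear map on $[0,1]^{d_{in}}$ is a uniform limit of neural networks of width $\omega$ and arbitrary depth. For vector valued maps the threshold lies at one and a half times the input dimension. If $9\le\omega\le\frac32 d_{in}$, the problem is undecidable for ReLU and for the usual strictly monotonic activation functions. In the same range it is undecidable whether prescribed multi-label decision regions can be realized, and the depth required by ReLU networks has no computable bound. If $\omega\ge\frac32(d_{in}+1)$ and the activation function is strictly monotonic, approximability is decidable in polynomial time. For widths $\omega\geq 9$ divisible by three, the two cases cover all input dimensions.

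## 1 Introduction

Much of the theory of neural networks concerns the functions that an architecture can express. One hidden layer suffices for universal approximation if the width is unrestricted [Cyb89], and depth can replace a large amount of width [Tel16]. When the width is fixed, however, some functions remain out of reach at every depth [Lu17, HS17, Joh19].

The known reasons are topological. Beise, Dias Da Cruz and Schröder [BDS21] show that all components of the decision regions are unbounded if the width does not exceed the input dimension. Connectivity [NMH18] and linking numbers [RL26] give further obstructions. For vector valued networks, obstructions persist above the input dimension [KMP24, Hwa23].

These results provide necessary conditions. One would like to complete them to a test that tells whether a given task can be solved at a given width. We determine, up to one neuron, the widths for which such a test exists when the activation function is strictly monotonic. The negative half of the result also holds for ReLU. It shows that no test exists even for networks fifty percent wider than their input, because such networks would have to solve Diophantine equations.

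We use the following notation. The symbol $\|\cdot\|$ denotes the maximum norm, and $\|f\|_K=\sup_{x\in K}\|f(x)\|$. A network function of depth $L$ is a map
$$F=A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_1:\mathbb R^{d_{in}}\to\mathbb R^{d_{out}},$$
where the $A_j:\mathbb R^{d_{j-1}}\to\mathbb R^{d_j}$ are affine with arbitrary real coefficients and $\sigma$ acts coordinatewise. Its *width* is $\max\{d_1,\dots,d_{L-1}\}$, so only hidden layers count. We call $\sigma$ *admissible* if it is ReLU, or if it is continuous, strictly monotonic, not affine, and $C^2$ outside a finite set. This includes leaky ReLU, ELU, softplus, tanh and the sigmoid. We write PL for piecewise linear. Homology and cohomology have integer coefficients.

## 2 Related work

**Definition 1.** For continuous $f:[0,1]^{d_{in}}\to\mathbb R^{d_{out}}$, let $E_\omega(f)$ be the infimum of $\|F-f\|_{[0,1]^{d_{in}}}$ over all network functions $F$ of width at most $\omega$. A *rational PL map* is given by a triangulation with rational vertices and by rational values at these vertices.

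**Definition 2.** A *classification task with $m$ labels* consists of pairs $(P_j,N_j)$, $j=1,\dots,m$, of disjoint compact rational polyhedra in $\mathbb R^{d_{in}}$. A network $F=(F_1,\dots,F_m)$ *solves* it if, for every $j$, the decision region $\{F_j>0\}$ contains $P_j$ and the decision region $\{F_j<0\}$ contains $N_j$.

Most work on bounded width asks for the least $\omega$ such that $E_\omega(f)=0$ for *all* $f$. For ReLU this number lies between $d_{in}+1$ and $d_{in}+d_{out}$ [HS17]. Further bounds are given in [KMP24, Hwa23], and [CW26] relates the question to immersions of projective spaces. We need two results from this line of research. The first is what the max-min strings of Hanin and Sellke provide.

**Theorem 1** ([HS17]). *Let $K\subset\mathbb R^j$ be compact and $g:K\to\mathbb R$ continuous. Then $x\mapsto(x,g(x))$ is a uniform limit of ReLU networks of width $j+1$. For fixed $K$ and $\lambda$-Lipschitz $g$, accuracy $\varepsilon$ is reached with depth polynomial in $\lambda/\varepsilon$.*

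**Theorem 2** ([Hwa23]). *Leaky ReLU networks of width $\omega$, with positive slopes that may vary between layers, approximate every $C^2$ diffeomorphism of $\mathbb R^\omega$ uniformly on compact sets. If $\omega>2d$, they approximate every continuous map $[0,1]^d\to\mathbb R^\omega$.*

Hwang uses this to reduce the minimum width problem to approximation by embeddings. We combine that reduction with two results from topology. Below, $\mathbb Z/2$ acts on $K\times K$ by exchanging the factors and on spheres antipodally.

**Theorem 3** ([RS98]). *Let $K$ be a compact polyhedron of dimension $d$, let $2\omega\ge3(d+1)$, and let $f:K\to\mathbb R^\omega$ be PL. Then $f$ is a uniform limit of PL embeddings if and only if*
$$\tilde f:\{(x,x'):f(x)\ne f(x')\}\to S^{\omega-1},\qquad \tilde f(x,x')=\frac{f(x)-f(x')}{\|f(x)-f(x')\|},$$
*extends, up to equivariant homotopy, to an equivariant map on $\{(x,x'):x\neq x'\}$.*

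**Theorem 4** ([ČKV17]). *Fix $q\ge2$. Given finite simplicial complexes $Y_0\subset Y$ with a free simplicial $\mathbb Z/2$-action and $\dim Y\le2q-2$, and an equivariant simplicial map $Y_0\to S^q$, one can decide in polynomial time whether the map has a continuous equivariant extension to $Y$.*

The cost of small width in terms of depth was raised in [Lu17]. It is polynomial at width $\max\{d_{in}+2,10\}$ for scalar networks if errors on a set of small probability are tolerated [VYS22]. Undecidability for narrow networks appears in [BCW26], where it concerns the iteration of one given network.

Our negative result builds on the idea of [ČKMVW14] to encode quadratic Diophantine equations in extension problems for maps into spheres and wedges of spheres. Embeddability of complexes is NP-hard beyond the dimension range of Theorem 3 [MTW11]. Its undecidability in part of that region was announced in [FWZ20], using complements of embedded spheres as target spaces, but a gap is pointed out in [Sko23]. We use none of these four papers in the proofs. Our construction has to fit the equations into a space of the smallest possible dimension, and it has to be carried out by a network without a spare neuron.

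## 3 Results

We begin with two lemmas on networks of a given width. The first is the perturbation argument of [BDS21, Proposition 1].

For a box $D\subset\mathbb R^d$ with $d\le\omega$, call $H:D\to\mathbb R^\omega$ a *flat embedding* if $H(x)=\Phi(x,0)$ for an injective PL map $\Phi$ from a neighbourhood of $D\times\{0\}$ in $\mathbb R^\omega$ to $\mathbb R^\omega$.

**Lemma 1.** *Let $\sigma$ be continuous and monotonic. Every network function of width at most $\omega$ is a uniform limit on $D$ of maps $\ell\circ H$, with $H$ a flat embedding and $\ell$ affine. If $d_{out}=\omega$, it is a uniform limit of flat embeddings.*

*Proof.* Pad the input and the hidden layers to dimension $\omega$. Replace all square weight matrices by nearby invertible ones. Replace $\sigma$ by a PL homeomorphism of $\mathbb R$ that is close to $\sigma$ on a large interval. The resulting change on $D$ is arbitrarily small. ∎

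Call a map on a compact set *attainable* if it is a uniform limit of network functions of width at most $\omega$. Affine maps are attainable, and so are uniform limits of attainable maps. If $f$ is attainable on $K$ and $g$ on $f(K)$, then $g\circ f$ is attainable on $K$. To see this, first approximate $g$ by a network, which is continuous on the whole space, and then approximate $f$.

**Lemma 2.** *Let $\sigma$ be admissible and $\omega\ge2$.*

1. *If $K\subset\mathbb R^j$ is compact, $j<\omega$, and $g:K\to\mathbb R$ is continuous, then $x\mapsto(x,g(x))$ is attainable.*
2. *If $\sigma$ is strictly monotonic, every smooth diffeomorphism of $\mathbb R^\omega$ is attainable on compact sets.*

*Proof.* For ReLU the claim is Theorem 1. Let $\sigma$ be strictly monotonic. By Theorems 1 and 2, it suffices to attain every leaky ReLU in the first coordinate while keeping the other coordinates, since ReLU is a limit of leaky ReLUs. If $\sigma'(t_0)\ne0$, then
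$$\sigma_h(x)=\frac{\sigma(t_0+hx)-\sigma(t_0)}{h\,\sigma'(t_0)}\longrightarrow x\qquad(h\to0)$$
locally uniformly. Hence coordinates can be passed through a layer.

Suppose that $\sigma$ is piecewise affine. Rescaling at a kink gives, on any bounded interval, a leaky ReLU with some positive slope $c\ne1$. Compositions with affine maps then give all increasing PL functions whose slopes are integer powers of $c$. These are dense among the increasing functions, cf. [DLJC22].

Otherwise choose $t_0$ with $\sigma'(t_0)\sigma''(t_0)\ne0$. We use a Lie bracket argument familiar from control theory, cf. [CLT20]. Let $\mathfrak g$ be the set of polynomial vector fields whose flow maps, for times of both signs, are attainable on every compact set on which they are defined. The product formulas for the flows of sums and brackets show that $\mathfrak g$ is a Lie algebra. It contains the affine fields. Since $\sigma_h(x)=x+chx^2+o(h)$ with $c\neq0$, Euler's method shows that it contains each $x_i^2\partial_i$.

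Bracketing with $x_2\partial_1$ and $x_1\partial_2$ gives $x_1x_2\partial_1,\ x_1x_2\partial_2\in\mathfrak g$. The identities
$$[x_1^k\partial_1,x_1\partial_2]=x_1^k\partial_2,\qquad [x_1^k\partial_1,x_1x_2\partial_2]=x_1^kx_2\partial_2,$$
$$[x_1^k\partial_2,x_1x_2\partial_1]=x_1^{k+1}\partial_1-kx_1^kx_2\partial_2$$
then yield $x_1^k\partial_1\in\mathfrak g$ for all $k$. By polynomial approximation and Gronwall's inequality, the flow of $\min\{x_1,0\}\partial_1$ is attainable. At time $s$ this flow is the leaky ReLU with slope $\exp(s)$. ∎

Next we bring Diophantine equations into a form that can be read off from a link.

**Lemma 3.** *There are a non-computable set $\mathcal S\subset\mathbb N$, disjoint finite sets $I,J$, each partitioned into blocks, and integers $\lambda_{ij}$ with the following property. Consider the equations*
$$\sum_{i\in I'}\sum_{j\in J}\lambda_{ij}a_ia_j=0,\qquad \sum_{i\in I}\sum_{j\in J'}\lambda_{ij}a_ia_j=0\tag{1}$$
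*for all blocks $I'\subset I$ and $J'\subset J$. One designated unknown is prescribed to equal $k$, and certain others are prescribed to equal $1$. Then an integer solution with these values exists if and only if $k\in\mathcal S$.*

*Proof.* Let $\mathcal S$ be computably enumerable but not computable. It is Diophantine [Mat93]. Introducing unknowns for intermediate products, we obtain quadratic equations in $x_1,\dots,x_s$ that have an integer solution with $x_1=k$ exactly for $k\in\mathcal S$. Take a second copy $x'$ of the unknowns, put $x_0=x_0'=1$, and add the equations $x_ix_0'-x_0x_i'=0$. The system becomes
$$\sum_{i,j=0}^s m^\nu_{ij}x_ix_j'=0,\qquad\nu=1,\dots,r.$$

Let $I$ consist of the pairs $(\nu,i)$, with one block for each $\nu$. Each block carries a copy of $x$, and we prescribe $a_{(1,0)}=1$ and $a_{(1,1)}=k$. Let $J$ consist of the block $\{0,\dots,s\}$, which carries $x'$, and of singleton blocks $[\nu,i]$ for $\nu<r$. Prescribe $a_0=a_{[\nu,i]}=1$.

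The column $[\nu,i]$ of $\lambda$ has the entry $1$ in row $(\nu,i)$, the entry $-1$ in row $(\nu+1,i)$, and zeros elsewhere. For $j\geq1$ put $\lambda_{(\nu,i),j}=m^\nu_{ij}$. Let $\lambda_{(\nu,i),0}$ be $m^\nu_{i0}$ minus the sum of the entries of the singleton columns in that row.

The singleton equations say that the copies of $x$ agree. The blocks of $I$ give the bilinear equations. The equation of the remaining block of $J$ follows from the others by summation. ∎

**Lemma 4.** *Let $p\ge2$. There is a compact rational polyhedron $X\subset\mathbb R^{2p+1}$ containing disjoint oriented $p$-spheres $z_i$, $i\in I\cup J$, such that:*

1. *A class in $H^p(X)$ is determined by its values on the $z_i$.*
2. *Let $\alpha,\beta\in H^p(X)$ satisfy $\alpha(z_j)=0$ for $j\in J$, $\beta(z_i)=0$ for $i\in I$, and $\alpha\smile\beta=0$. Then $a_i=\alpha(z_i)$, $a_j=\beta(z_j)$ solve (1).*
3. *If $a$ solves (1), there is a map $G:X\to S^p\vee S^p$ such that $G|_{z_i}$ represents $a_i$ times the first summand for $i\in I$, and $a_i$ times the second summand for $i\in J$.*

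*Proof.* We first construct disjoint oriented PL $p$-spheres $\Sigma_i\subset\mathbb R^{2p+1}$ with $\operatorname{lk}(\Sigma_i,\Sigma_j)=\lambda_{ij}$ for $i\in I$, $j\in J$. For $i\in I$ take standard spheres in pairwise disjoint balls. For $j\in J$ take, for each $i$, $|\lambda_{ij}|$ small $(p+1)$-discs that cross $\Sigma_i$ once with the required sign. Join them by thin bands into a single disc, and let $\Sigma_j$ be its boundary. These discs can be chosen pairwise disjoint, so the $\Sigma_j$, $j\in J$, also lie in pairwise disjoint PL balls.

Let $z_i$ be a small meridian of $\Sigma_i$, bounding a $(p+1)$-simplex that crosses $\Sigma_i$ once. Connect the spheres of each block $B$ by arcs in the pattern of a tree, avoiding everything else. Let $N_B$ be a thin regular neighbourhood of the resulting set. Define $X$ as a large cube with the interiors of all $N_B$ removed. All vertices can be taken rational.

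By Alexander duality, the reduced homology of $X$ is free and concentrated in degrees $p$ and $2p$. The $z_i$ form a basis of $H_p(X)$, and the $\partial N_B$ form a basis of $H_{2p}(X)$. This proves the first claim.

Given integers $a_i$, let $\alpha$ be the linking number with $\sum_{i\in I}a_i\Sigma_i$, and let $\beta$ be the linking number with $\sum_{j\in J}a_j\Sigma_j$. These are exactly the classes with the vanishing properties in the second claim. For a block $B\subset I$, the class $\beta$ extends over $N_B$. The coboundary of $\alpha$ in $H^{p+1}(N_B,\partial N_B)$ is Poincaré dual to $\pm\sum_{i\in B}a_i\Sigma_i$. Therefore
$$\langle\alpha\smile\beta,\partial N_B\rangle=\pm\,\beta\Big(\sum_{i\in B}a_i\Sigma_i\Big)=\pm\sum_{i\in B}\sum_{j\in J}\lambda_{ij}a_ia_j.$$
Blocks of $J$ are treated symmetrically. Thus $\alpha\smile\beta=0$ is equivalent to (1), and the second claim follows.

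For the third claim, note that the complement of a PL $p$-sphere in $S^{2p+1}$ is simply connected and has the homology of $S^p$. It is therefore homotopy equivalent to $S^p$. Apply this in each of the disjoint balls around the $\Sigma_i$, $i\in I$, with its boundary collapsed to a point, and compose with a map of degree $a_i$. This gives a map $G_1:X\to S^p$, constant outside the balls, that pulls the generator back to $\alpha$. In the same way we obtain $G_2$ for $\beta$.

The manifold with boundary $X$ collapses to a complex of dimension at most $2p$. The pair $(S^p\times S^p,S^p\vee S^p)$ is $(2p-1)$-connected with $\pi_{2p}=\mathbb Z$. So the only obstruction to deforming $(G_1,G_2)$ into the wedge is the pullback of the top class, which is $\alpha\smile\beta=0$. ∎

We now define the target functions. Fix $\omega\ge9$ and put
$$p=\lfloor\omega/3\rfloor-1,\qquad d=\omega-p-1=\lceil2\omega/3\rceil,\qquad n=d-1.$$
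Then $p\ge2$ and $n\ge2p+1$. Points of $\mathbb R^\omega$ are written $(x,t,y)\in\mathbb R^n\times\mathbb R\times\mathbb R^{p+1}$, and $e$ is the first unit vector of $\mathbb R^{p+1}$.

Place $X$ in the interior of $Q=[0,1]^n$, and let $X^s$ be its open $s$-neighbourhood. Choose $\rho>0$ such that for $s\le7\rho$ the set $X^s$ lies in $Q$ and deformation retracts to $X$. Fix a rational PL function $h:Q\to[0,1]$ that equals $1$ on $X^{5\rho}$ and $0$ outside $X^{6\rho}$.

Let $Z=\bigcup_i z_i$. Choose a rational triangulation of $Q$ in which $Z$ is a full subcomplex whose open star lies in $X^\rho$. Let $\mu$ be the function that is affine on simplices, equals $1$ at the vertices of $Z$, and equals $0$ at all other vertices. Let $\pi:\{\mu>0\}\to Z$ be the retraction that deletes the barycentric coordinates of those other vertices and renormalizes.

Define $\gamma_k:Z\to\mathbb R^{p+1}$ as follows. Put $o_i=0$ for $i\in I$ and $o_i=e$ for $i\in J$.

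- If $a_i$ is not prescribed, then $\gamma_k=o_i$ on $z_i$.
- If $a_i$ is prescribed, then $\gamma_k|_{z_i}$ is a rational PL map of the prescribed degree into the sphere $\|y-o_i\|=1/3$.

Only one of these maps depends on $k$. For it we take an iterated suspension of a $k$-fold winding of a polygon, which is computable from $k$ and has Lipschitz constant $O(k)$. The map $g_k=\mu\cdot(\gamma_k\circ\pi)$, extended by zero, is a rational PL map on $Q$, since on each simplex it is the join of $\gamma_k$ with the zero map.

Finally, let $D=[0,3]\times[0,1]^{n-1}\times[-1,1]\subset\mathbb R^d$, with points $(v,\tau)$. Let $D_1,D_2,D_3$ be the parts on which $v_1$ lies in $[0,1]$, $[1,2]$, $[2,3]$. Put
$$x=(\operatorname{dist}(v_1,2\mathbb Z),v_2,\dots,v_n),\qquad \bar\tau=\max\{-h(x),\min\{\tau,h(x)\}\},$$
and define
$$f_k(v,\tau)=\begin{cases}(x,\ \bar\tau,\ 0)&\text{on }D_1,\\ (x,\ \bar\tau,\ \mu(x)e)&\text{on }D_2,\\ (x,\ 0,\ g_k(x))&\text{on }D_3.\end{cases}\tag{2}$$
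This map is continuous because $h$, $\mu$ and $g_k$ vanish on $\partial Q$. It folds the box into three sheets over $Q$. A solution of (1) tells a network how to keep these sheets apart.

**Proposition 1.** *If $k\in\mathcal S$, then $f_k$ is attainable for every admissible $\sigma$.*

*Proof.* Let $P$ be the closure of $X^{6\rho}$, and let $\Omega=\{\|y\|\le2\}\setminus\{0,e\}\simeq S^p\vee S^p$. Lemmas 3 and 4, together with a retraction $P\to X$, give a map $G:P\to\Omega$ that winds $z_i$ exactly $a_i$ times around $o_i$ and zero times around the other puncture.

Let $\varepsilon\in(0,1)$. The homotopy class of $G|_Z$ contains a map within $\varepsilon$ of $\gamma_k$: where $a_i$ is not prescribed, use a tiny sphere around $o_i$. The set $\{\mu\ge\varepsilon\}$ deformation retracts to $Z$ by $\pi$. By homotopy extension, we may therefore assume
$$\|G-\gamma_k\circ\pi\|\le\varepsilon\quad\text{on }\{\mu\ge\varepsilon\}.$$

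Put $c=\max\{\mu,\varepsilon h\}$. Let $y^\varepsilon$ equal $0$, $c(x)e$ and $c(x)G(x)$ on $D_1$, $D_2$ and $D_3$, respectively, and zero wherever $x\notin P$. It is continuous and within $4\varepsilon$ of the $y$-component of $f_k$.

Let $t$ denote the $t$-component of $f_k$, and put $\kappa=\min\{1,\operatorname{dist}(G(P),\{0,e\})\}>0$. Choose $0<\eta<\kappa\varepsilon/2$ and consider
$$\Psi=(x,\ y^\varepsilon+\eta te):D\to\mathbb R^{\omega-1}.$$

We claim that $\Psi$ determines $t$. Two points with the same image have the same $x$. If $h(x)=0$, both have $t=0$. Otherwise the three points $0$, $ce$, $cG$ have mutual distances at least $\kappa\varepsilon h(x)$, whereas $|\eta t|<\kappa\varepsilon h(x)/2$. The two points then lie in the same part $D_i$, and hence have the same $t$. Since $D$ is compact, $t=T\circ\Psi$ for a continuous function $T$ on $\Psi(D)$.

By Lemma 2 we may append any continuous function of the current coordinates, as long as there are at most $\omega$ coordinates afterwards. We may also delete coordinates. Starting from the $d$ coordinates $(v,\tau)$, proceed as follows.

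1. Append $t$ and delete $\tau$.
2. Append the last $p$ coordinates of $y^\varepsilon$. There are now $\omega-1$ coordinates.
3. Append $y_1^\varepsilon+\eta t$ and delete $t$.
4. Append $x_1$ and delete $v_1$. The current map is $\Psi$.
5. Append $T$.

Thus $(x,t,y^\varepsilon+\eta te)$ is attainable, and it is within $5\varepsilon$ of $f_k$. ∎

For the converse, fix a rational $\delta\in(0,\min\{\rho,1/10\})$ such that $\mu>9/10$ on the $2\delta$-neighbourhood of $Z$. Note that $\delta$ does not depend on $k$.

**Proposition 2.** *If a flat embedding $H:D\to\mathbb R^\omega$ satisfies $\|H-f_k\|_D<\delta$, then $k\in\mathcal S$.*

*Proof.* Put $V_s=X^s\times(-s,s)$ and $U_s=V_s\times\mathbb R^{p+1}$. Using $(x,\tau)$ as coordinates on each $D_i$, we obtain restrictions
$$H_1,H_2:V_{5\rho}\to\mathbb R^\omega,\qquad H_3:X\times\{0\}\to\mathbb R^\omega$$
with pairwise disjoint images. Let $M_1,M_2$ be the images of $H_1,H_2$. Their $(x,t)$-components are $\delta$-close to the identity, and $\delta<\rho$. Hence $M_i\cap U_{3\rho}$ is closed in $U_{3\rho}$, and
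$$M_i\cap U_\rho\subset H_i(V_{2\rho})\subset U_{3\rho},\qquad H_3(X)\subset U_\rho.\tag{3}$$
By flatness, each $M_i$ is a submanifold of codimension $p+1$ with a product neighbourhood.

Let $s\in\{\rho,3\rho\}$, and let $M$ be $M_1$, $M_2$ or their union. The slice $V_s\times\{3e\}$ misses $M$ and is a deformation retract of $U_s$. So the exact sequence of the pair $(U_s,U_s\setminus M)$ splits. Restriction to the slice, and the coboundary followed by the Thom isomorphism, give
$$H^q(U_s\setminus M)\cong H^q(V_s)\oplus H^{q-p}(M\cap U_s).\tag{4}$$
Let $\theta_i\in H^p(U_{3\rho}\setminus M_i)$ correspond to $(0,1)$.

We first evaluate these classes near the meridians. Put $c_1=0$ and $c_2=e$, and let $z$ be one of the spheres of $Z$.

*Claim.* With a suitable sign of $\theta_i$, the following holds. If $\gamma:z\to\{\|y-c_i\|\ge1/3\}$ is continuous and $\varphi:z\to\mathbb R^\omega$ is $\delta$-close to $x\mapsto(x,0,\gamma(x))$, then $\langle\varphi^*\theta_i,z\rangle$ is the degree of $\gamma$ around $c_i$.

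Indeed, points of $M_i$ whose $x$-component is within $\delta$ of $z$ satisfy $\|y-c_i\|<1/5$, by the choice of $\delta$. The straight homotopy from $\varphi$ to $(x,0,\gamma(x))$ therefore misses $M_i$. Now restrict $\theta_i$ to
$$z\times\{0\}\times\{\|y-c_i\|\ge1/3\}\simeq S^p\times S^p.$$
It vanishes on the first factor, which is represented in the slice $y=3e$. Its value on the second factor is the intersection number of $M_i$ with a fibre $\{(x,0)\}\times\mathbb R^{p+1}$. Up to a fixed sign, this is the degree at $(x,0)$ of the $(x,t)$-component of $H_i$, which is $1$. The claim follows.

On $z\times\{0\}$ the map $H_1$ is $\delta$-close to $(x,0,0)$. By the claim, $H_1^*\theta_2$ vanishes on every meridian. Since $V_{2\rho}\simeq X$, Lemma 4 shows that $H_1^*\theta_2=0$ on $V_{2\rho}$. By (3), $\theta_2$ vanishes on $M_1\cap U_\rho$. In the same way, $\theta_1$ vanishes on $M_2\cap U_\rho$.

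Consider $\theta_1\smile\theta_2$ on $U_\rho\setminus(M_1\cup M_2)$. Its first component in (4) is zero. Since $\theta_2$ is defined on a whole neighbourhood of $M_1\cap U_\rho$, the component on $M_1\cap U_\rho$ is the restriction of $\pm\theta_2$, which is zero. The component on $M_2\cap U_\rho$ vanishes likewise. Hence $\theta_1\smile\theta_2=0$ there.

Put $\alpha=H_3^*\theta_1$ and $\beta=H_3^*\theta_2$. Then $\alpha\smile\beta=0$. Apply the claim with $\gamma=\gamma_k$. It shows that $\alpha(z_j)=0$ for $j\in J$ and $\beta(z_i)=0$ for $i\in I$, and that $\alpha(z_i)$ and $\beta(z_j)$ take all the prescribed values. By Lemmas 4 and 3, $k\in\mathcal S$. ∎

We can now state the main theorem.

**Theorem 5.** *Fix $d_{in}$, $d_{out}$, $\omega$ and an admissible $\sigma$.*

**(a)** *Let $9\le\omega\le\frac32d_{in}$ and $d_{out}\ge\omega$. Then no algorithm decides whether a rational PL map $f$ satisfies $E_\omega(f)=0$. More precisely, there are $\delta>0$ and a computable sequence of rational PL maps $f_k$, both independent of $\sigma$, such that*
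$$E_\omega(f_k)=0\quad\text{for }k\in\mathcal S,\qquad E_\omega(f_k)\ge\delta\quad\text{for }k\notin\mathcal S.$$

**(b)** *Let $\omega\ge\frac32(d_{in}+1)$, and let $\sigma$ be strictly monotonic. Then it can be decided in polynomial time whether a rational PL map $f$ satisfies $E_\omega(f)=0$.*

*Proof.* (a) Suppose first that $d_{in}=d$ and $d_{out}=\omega$. Identify $D$ affinely with the unit cube. The first assertion is Proposition 1. The second follows from Lemma 1 and Proposition 2.

In general $d_{in}\ge d$. Add input variables on which $f_k$ does not depend, and output coordinates equal to zero. This does not change $E_\omega$, because composition with affine maps on either side preserves the width.

(b) We first reduce to $d_{out}=\omega$. If $d_{out}<\omega$, pad $f$ with zeros. If $d_{out}>\omega$, the image of every network of width $\omega$ lies in an affine subspace of dimension $\omega$, and so does the image of every limit of such networks. We test this for $f$ by linear algebra and identify the subspace with $\mathbb R^\omega$.

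If $\omega>2d_{in}$, the answer is always yes, by Theorem 2 and the proof of Lemma 2. Otherwise the hypothesis implies $\omega\ge d_{in}+3$ and $\omega\ge6$. In this case we claim that $E_\omega(f)=0$ if and only if $f$ is a uniform limit of PL embeddings.

Necessity is Lemma 1. For sufficiency, Zeeman's unknotting theorem shows that a PL embedding of a cube in codimension at least three is the standard inclusion followed by a compactly supported PL homeomorphism of $\mathbb R^\omega$ [RS72]. By the Alexander trick, this homeomorphism is isotopic to the identity. In dimension at least five, a compactly supported homeomorphism that is isotopic to a diffeomorphism is a uniform limit of diffeomorphisms [Mül14]. Lemma 2 now applies.

It remains to test the condition of Theorem 3 for $K=[0,1]^{d_{in}}$. Cut all products of simplices in $K\times K$ by the hyperplanes $x_i=x_i'$ and $f_j(x)=f_j(x')$, and subdivide barycentrically. Since the dimensions are fixed, this takes polynomial time. Let $Y$ be the subcomplex spanned by the vertices with $x\ne x'$, and $Y_0\subset Y$ the subcomplex spanned by those with $f(x)\ne f(x')$. They are equivariant deformation retracts of the two sets in Theorem 3.

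Send each vertex of $Y_0$ to the signed unit vector given by the first nonzero coordinate of $f(x)-f(x')$. This defines an equivariant simplicial map to the boundary of the cross-polytope. It is equivariantly homotopic to $\tilde f$, because at each point the two maps take nonzero values in a common closed orthant. Finally, $\dim Y\le2d_{in}\le2\omega-4$, so Theorem 4 decides whether the extension exists. ∎

Throughout the undecidable range, removing a single neuron per layer can cost an uncomputable amount of depth.

**Corollary 1.** *In the setting of Theorem 5(a), let $\sigma$ be ReLU or a leaky ReLU with rational slope. For $k\in\mathcal S$, let $L(k)$ be the least depth of a network of width at most $\omega$ that approximates $f_k$ with error less than $\delta$. Then no computable function bounds $L(k)$. In contrast, ReLU networks of width $\omega+1$ approximate every $f_k$ within $\varepsilon$ at depth polynomial in $k$ and $1/\varepsilon$.*

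*Proof.* For given $k$ and $L$, the existence of a suitable network of depth at most $L$ is a first-order statement about the ordered field of real numbers. It is decidable by Tarski's theorem. A computable bound on $L(k)$ would therefore make $\mathcal S$ computable.

At width $\omega+1$, append $t$ to $(v,\tau)$, delete $\tau$, and then append $y$ and $x_1$. This uses $d+p+2=\omega+1$ coordinates. All appended functions are $O(k)$-Lipschitz functions of the input, so Theorem 1 gives the bound. ∎

We next return to decision regions. A task with one label can always be solved at width $d_{in}+1$. With several labels the situation is different.

**Corollary 2.** *Let $\sigma$ be admissible and $9\le\omega\le\frac32d_{in}$. There is $m=m(\omega)$ such that it is undecidable whether a classification task with $m$ labels can be solved by a network of width at most $\omega$.*

*Proof.* By placing the task in a coordinate subspace, we may assume $d_{in}=d$. All $f_k$ take values in $[-2,2]^\omega$. Choose rational affine functions $\ell_1,\dots,\ell_m$ on $\mathbb R^\omega$ in general position, and a rational $\zeta>0$, with the following property:
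$$\begin{gathered}\text{if }q\in[-2,2]^\omega\text{ and }\ell_j(q)\ell_j(q')\ge0\text{ for all }j\text{ with }|\ell_j(q)|\ge\zeta,\\ \text{then }\|q-q'\|<\delta.\end{gathered}\tag{5}$$
A slight perturbation of a fine grid of coordinate hyperplanes will do.

In each open cell $C$ of this arrangement choose a rational point $q_C$, with pairwise distinct $x$-components. Choose rational points $u_C=(v,0)\in\mathbb R^d$ with pairwise distinct $v_1>3$, and with $v_2,\dots,v_n$ equal to the corresponding coordinates of $q_C$. Define
$$P_j=\{u\in D:\ell_j(f_k(u))\ge\zeta\}\cup\{u_C:\ell_j(q_C)>0\},$$
$$N_j=\{u\in D:\ell_j(f_k(u))\le-\zeta\}\cup\{u_C:\ell_j(q_C)<0\}.$$

Let $k\in\mathcal S$. In the proof of Proposition 1, the functions appended in steps 1 to 4 can be prescribed freely at the isolated points $u_C$. Over each $x$, the set $\Psi(D)$ consists of at most two segments and a point. So we can choose $\Psi(u_C)$ outside $\Psi(D)$ and arbitrarily close to the $(x,y)$-component of $q_C$. Then $T$ can also be prescribed freely there. We obtain a network that is close to $f_k$ on $D$ and sends each $u_C$ into $C$. Followed by $(\ell_1,\dots,\ell_m)$, it solves the task.

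Conversely, suppose that the task is solved. By Lemma 1, applied on a box containing all the data, it is solved by a map $\ell'\circ H$, with $H$ a flat embedding and $\ell_1',\dots,\ell_m'$ in general position. The points $u_C$ show that every sign vector of an open cell of $\ell$ occurs for $\ell'$. Both arrangements have $\sum_{i\le\omega}\binom mi$ open cells, so these sign vectors coincide.

In general position, a sign vector with zeros occurs exactly when all its completions by nonzero signs occur. Hence the two arrangements have the same face poset. Their bounded faces correspond, since a face is bounded exactly when each of its edges has two vertices. Barycentric subdivision thus gives a sign-preserving PL homeomorphism $\Theta$ from the union of the bounded faces of $\ell'$ to that of $\ell$.

For $u\in D$, property (5) shows that every face of $\ell'$ near $H(u)$ corresponds to a face of $\ell$ within distance $\delta$ of $f_k(u)$. So $\Theta$ is defined near $H(D)$, and $\Theta\circ H$ is a flat embedding with $\|\Theta\circ H-f_k\|_D<\delta$. By Proposition 2, $k\in\mathcal S$. ∎

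**Remark 1.** By Proposition 1 and Lemma 1, $f_k$ is a limit of PL embeddings if $k\in\mathcal S$. By the argument in the proof of Theorem 5(b), the converse also holds. Hence, for $\omega\ge9$, approximability of PL maps $[0,1]^{\lceil2\omega/3\rceil}\to\mathbb R^\omega$ by PL embeddings is undecidable. No effective criterion can extend Theorem 3 to these dimensions.

**Example 1.** Take $d_{in}=784$, the dimension of the image data in the experiments of [BDS21], together with $d_{out}\ge\omega$ and leaky ReLU. Approximability is undecidable at every width from $9$ to $1176$. It is decidable in polynomial time at every width from $1178$ on.

## 4 Conclusion

For vector valued networks with admissible strictly monotonic activation functions, a complete and effective description of the approximable maps exists from width $\frac32(d_{in}+1)$ on. None exists at widths between $9$ and $\frac32d_{in}$. In the latter range, no computable collection of invariants, such as unboundedness, connectivity or linking numbers, characterizes the solvable tasks. This also holds for ReLU and for multi-label decision regions.

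Several cases remain open. For each input dimension, exactly one width lies strictly between the two bounds. The positive half is not proved for ReLU, because Lemma 2 does not provide diffeomorphisms in that case, nor is it proved for multi-label tasks. The negative half uses $d_{out}\ge\omega$, and it would be interesting to locate the threshold for fewer outputs and for non-monotonic activation functions.
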